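# The Exact Worst-Case Performance of Clipped Dual Methods for Sum Rate Maximization with Shannon Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far additional constraints can improve dual methods for multicarrier weighted sum rate maximization with Shannon rates and individual power budgets. With K users, the optimum can be as little as 1/K of the usual dual bound, for any number of subcarriers. If each user's power level on each subcarrier is clipped at that user's budget, the worst-case ratio over all instances is exactly a constant α\* = 0.9549…. The smallest common factor on the budgets that always lets an allocation without subcarrier sharing reach the clipped bound is γ\* = 1.0936…, or less than 0.39 dB. The whole trade-off between these two points is characterized. Matching examples show that no further valid convex constraints on the allocation and power variables improve it. The proof yields a deterministic polynomial-time 0.9549-approximation algorithm.**

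***Index Terms*—Resource allocation, orthogonal frequency division multiple access (OFDMA), duality gap, waterfilling, approximation algorithms.**

## I. Introduction

In the uplink of a multicarrier system, every subcarrier serves at most one user, and every user has a separate power budget. Maximizing the sum rate under these conditions is NP-hard, even for Shannon rates [1], [2]. Dual methods address the problem by putting a price on each user's power, after which the subcarriers can be treated one at a time [3], [4].

Görtzen and Schmeink [5] analyze these methods for K users, N subcarriers and concave rate functions. They identify the dual problem with a relaxation in which subcarriers may be shared, and show that some relaxed solution shares at most K of them. Rounding this solution achieves a fraction $1-\rho K/(2N)$ of the dual bound, where $\rho$ is the largest rate on a shared subcarrier divided by the average rate per subcarrier. As they point out, $\rho$ is not bounded a priori. General duality gap estimates for separable problems likewise depend on the instance [6] or are asymptotic [7].

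Guarantees that hold for every instance come from combinatorial optimization. The waterfilling rate is a submodular function of the set of subcarriers, so greedy assignment achieves half of the optimum [8]. General algorithms for submodular welfare raise this to $1-1/e$ [9], and beyond that with demand queries [10]. Unless P = NP, no such general algorithm exceeds $15/16=0.9375$ [11]. Exact integrality gaps are known for budget-additive utilities, where the ratio is 3/4 [11], [12], and for concave functions of additive utilities [13]. These results do not cover waterfilling, in which power is redistributed after the assignment.

The main contribution of this work is the exact worst-case performance, for Shannon rates, of the relaxation of [5] once it is strengthened by valid constraints. One redundant constraint per user and subcarrier raises the worst-case ratio from $1/K$ to $0.9549\ldots$, and all other valid convex constraints together do not raise it further. The same holds when the gap is measured in power rather than in rate.

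Several ingredients have precedents. Clipping is the analogue of truncating bids at the budget [11], [12], and per-subcarrier caps of the same form model SINR limits in [4]. The graph structure of basic solutions is due to [14]. Examples with private and common items appear in [11], [13]. The central new step is Prop. 4, which reduces an arbitrary waterfilling profile to two subcarriers without any loss in the constant.

Section II introduces the problems and the notation. Section III analyzes a single user. Section IV treats K users, constructs the matching examples and evaluates the constants. Section V contains concluding remarks.

## II. Preliminaries

User $k$ has a weight $w_k\ge0$, a budget $P_k>0$, and a gain $g_{k,n}\ge 0$ on subcarrier $n$. Throughout, the rate function is $r_{k,n}(p)=\ln(1+g_{k,n}p)$, and there are no spectral masks. The sum rate maximization problem with individual budgets is

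$$\text{(SRMPI)}\quad \underset{p_{k,n}\ge0,\;x_{k,n}\in\{0,1\}}{\text{maximize}}\quad \sum_{k,n}w_kx_{k,n}r_{k,n}(p_{k,n})$$

$$\text{subject to}\quad \sum_n x_{k,n}p_{k,n}\le P_k,\quad k=1,\dots,K,\tag{IPB}$$

$$\sum_k x_{k,n}\le1,\quad n=1,\dots,N.\tag{MC}$$

For $\gamma\ge1$, let $\mathrm{OPT}(\gamma)$ be the optimal value when every budget $P_k$ is replaced by $\gamma P_k$. We exclude the trivial case $\mathrm{OPT}(1)=0$.

With $q_{k,n}=x_{k,n}p_{k,n}$, the constraints are linear and the objective becomes the concave function

$$\sum_{k,n}w_kx_{k,n}r_{k,n}(q_{k,n}/x_{k,n}),\tag{1}$$

in which terms with $x_{k,n}=0$ are zero [5]. We compare three relaxations, all with the original budgets.

1) **Sharing –** (SRMPI-S) allows $x_{k,n}\in[0,1]$. Its value $U_S$ is the dual bound studied in [5].
2) **Clipping –** (SRMPI-P) also requires $p_{k,n}\le P_k$, that is, $q_{k,n}\le P_kx_{k,n}$. Its value is $U_P$.
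3) **Convex hull –** (SRMPI-H) maximizes (1) over the convex hull of all feasible points $(x,q)$ of (SRMPI). Its value is $U_H$.

Thus $\mathrm{OPT}(1)\le U_H\le U_P\le U_S$. A constraint on $(x,q)$ is *valid* if all feasible points of (SRMPI) satisfy it. Maximizing (1) under any family of valid convex constraints gives a value of at least $U_H$.

The clipped problem is convex, and $q=0$ satisfies (IPB) strictly. Dualizing (IPB) therefore gives

$$U_P=\min_{\lambda\ge0}\ \sum_k\lambda_kP_k+\sum_n\max_k\max_{0\le p\le P_k}\{w_kr_{k,n}(p)-\lambda_kp\}.$$

The innermost maximizer is the usual waterfilling power, clipped at $P_k$. Evaluating this dual function thus takes essentially the same effort as evaluating the usual one. Table I summarizes the results.

TABLE I. Worst-Case Performance of the Three Relaxations.

| Relaxation | Infimum of $\mathrm{OPT}(1)/U$ | Least $\gamma$ ensuring $\mathrm{OPT}(\gamma)\ge U$ |
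|---|---|---|
| (SRMPI-S), given $K,N$ | $1/K$ | at least $K$ |
| (SRMPI-P), all $K,N$ | $\alpha^*=0.9549\ldots$ | $\gamma^*=1.0936\ldots$ |
| (SRMPI-H), all $K,N$ | $\alpha^*$ | $\gamma^*$ |

The first row is elementary. It shows that $\rho$ cannot be replaced by a universal constant in the bound of [5].

**Proposition 1.** *For all $K$ and $N$, the infimum of $\mathrm{OPT}(1)/U_S$ is $1/K$. If $\gamma<K$, some instance has $\mathrm{OPT}(\gamma)<U_S$.*

*Proof:* Take a solution to (SRMPI-S), and give all subcarriers to the user $k$ with the largest weighted rate, using powers $x_{k,n}p_{k,n}$. Since $r(xp)\ge xr(p)$, this achieves at least $U_S/K$. Conversely, let $w_k=P_k=1$ and $g_{k,1}=\varepsilon$ for all $k$, with all other gains zero. Then $\mathrm{OPT}(\gamma)=\ln(1+\gamma\varepsilon)$, while equal sharing gives $U_S\ge\ln(1+K\varepsilon)$. Let $\varepsilon\to0$. ■

### Notation

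We write $y_+=\max\{y,0\}$. For $\gamma\ge1$ and

$$0<p<1/\gamma,\qquad 0<t\le1,\qquad 0\le\xi\le1,\tag{2}$$

define $\Delta(t)=\ln\frac{(1+t)^2}{4t}\ge0$ and the positive functions

$$A_\gamma(p,t,\xi)=-\ln(1-\gamma p)+\xi\Delta(t),$$

$$B_\gamma(p,t,\xi)=\ln\frac{1-(\gamma-1+\xi)p}{1-\gamma p}+\xi\ln\Big(1+\frac pt\Big).$$

The performance bound of this paper is

$$\alpha(\gamma)=\inf_{p,t,\xi}\frac{A_\gamma(p,t,\xi)}{B_\gamma(p,t,\xi)},\tag{3}$$

with the infimum taken over (2). Letting $t\to0$ with $\xi>0$ shows that $\alpha(\gamma)\le1$. We set $\alpha^*=\alpha(1)$.

## III. Resource Allocation for a Single User

In this section, we drop the user index and fix $\gamma\ge 1$. Let $\alpha=\alpha(\gamma)$ and $Q=\gamma P$, and let $\sigma_n=1/g_n\in(0,\infty]$ be the noise level of subcarrier $n$. For $z\in[0,1]^N$, define the clipped relaxed rate

$$V(z)=\max\Big\{\sum_nz_nr_n(p_n)\ \Big|\ 0\le p_n\le P,\ \sum_nz_np_n\le P\Big\}.$$

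For a set $S$ of subcarriers, let $v(S)$ be the waterfilling rate on $S$ with budget $Q$.

### A. Rates as Integrals over the Water Level

**Proposition 2.** *With $c_n(u)=\min\{P,(u-\sigma_n)_+\}$,*

$$V(z)=\int_0^\infty\min\Big\{P,\sum_nz_nc_n(u)\Big\}\frac{du}{u^2},\qquad v(S)=\int_0^\infty\min\Big\{Q,\sum_{n\in S}(u-\sigma_n)_+\Big\}\frac{du}{u^2}.$$

*Proof:* Subcarriers with zero gain can be discarded. Direct integration gives

$$\ln(1+p/\sigma)=\int_0^\infty\min\{p,(u-\sigma)_+\}\frac{du}{u^2}.$$

For feasible powers, $\sum_nz_n\min\{p_n,(u-\sigma_n)_+\}$ is at most $P$ and at most $\sum_nz_nc_n(u)$. It equals the smaller of the two for every $u$ if $p_n=c_n(u^*)$, where $\sum_nz_nc_n(u^*)=P$. If no such $u^*$ exists, take $p_n=P$ instead. This proves the first formula. The second is the case $z=\mathbf 1_S$ with budget $Q$, where clipping has no effect. ■

### B. Reduction to Two Subcarriers

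We first connect (3) to a user who owns one subcarrier and a fraction of another.

**Proposition 3.** *Consider two subcarriers with finite noise levels $s,t>0$ such that $|s-t|\le Q$. For all $\xi\in[0,1]$,*

$$\alpha V(1,\xi)\le(1-\xi)\,v(\{1\})+\xi\,v(\{1,2\}).$$

*Proof:* Scaling all powers and noise levels by one factor does not change any rate. We may thus assume $s+Q=1$, which implies $t\le1$. On both subcarriers together, the water level is $(1+t)/2\ge\max\{s,t\}$. Hence $v(\{1\})=-\ln s$ and $v(\{1,2\})=-\ln s+\Delta(t)$.

Let $p\in[0,P]$ be the power on the second subcarrier in a maximizer for $V(1,\xi)$. The first subcarrier then receives at most $P-\xi p$. Since $s=1-\gamma P$, the left side of the claim minus the right side is at most

$$(1-\alpha)\ln(1-\gamma P)+\alpha\ln\big(1-(\gamma-1)P-\xi p\big)+\alpha\xi\ln(1+p/t)-\xi\Delta(t).$$

This expression is nonincreasing in $P$, so replacing $P$ by $p$ gives an upper bound. For $p>0$, that bound is $\alpha B_\gamma-A_\gamma\le0$. For $p=0$, it is $-\xi\Delta(t)\le0$. ■

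Call two sets *adjacent* if one arises from the other by adding one subcarrier or by exchanging one subcarrier for another.

**Proposition 4.** *For arbitrary noise levels, adjacent sets $S_0,S_1$ and $\xi\in[0,1]$,*

$$\alpha V\big((1-\xi)\mathbf 1_{S_0}+\xi\mathbf 1_{S_1}\big)\le(1-\xi)\,v(S_0)+\xi\,v(S_1).\tag{4}$$

*Proof:* After swapping the two sets and replacing $\xi$ by $1-\xi$ if necessary, there are two cases. Either $S_1=(S_0\setminus\{j\})\cup\{i\}$ with $\sigma_i\le\sigma_j$, or $S_1=S_0\cup\{i\}$, in which case we put $\sigma_j=\infty$. Define

$$Y(u)=\sum_{n\in S_0}(u-\sigma_n)_+,\qquad W(u)=\min\{Q,\ (u-\sigma_i)_+-(u-\sigma_j)_+\}.$$

Both functions are nonnegative and nondecreasing. Moreover, $Y$ is convex, $W$ is 1-Lipschitz, and $W(u)<u$ for $u>0$.

We have $c_i-c_j\le\min\{P,W\}$. By Prop. 2, the left side of (4) minus the right side is therefore at most

$$I(Y,W)=\int_0^\infty\Phi(Y(u),W(u))\,\frac{du}{u^2},$$

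where

$$\Phi(y,e)=\alpha\min\{P,\ y+\xi\min\{P,e\}\}-(1-\xi)\min\{Q,y\}-\xi\min\{Q,y+e\}.$$

It suffices to show that $I(Y,W)\le0$.

*Step 1: Simple cases.* The first term of $\Phi$ is at most $\alpha\min\{Q,y\}+\xi\min\{Q,e\}$. The integrand is thus nonpositive if $\alpha\le1-\xi$ or $Y\equiv0$. Assume that neither holds.

Let $u_1$ be the largest $u$ with $Y(u)+W(u)\le Q$, so that equality holds at $u_1$. Since $W\le Q$, we have $u_1\ge\sigma_{\min}:=\min_{n\in S_0}\sigma_n$.

Suppose that $Y(u_1)+\xi\min\{P,W(u_1)\}\ge P$. For $u\le u_1$, the two subtracted terms of $\Phi$ add up to $Y+\xi W$, which is at least the first term. For $u\ge u_1$, they add up to at least $P$, by monotonicity. The integrand is again nonpositive.

In the remaining case, there is a $u_2>u_1$ with $Y(u_2)+\xi\min\{P,W(u_2)\}=P$. As $1-\xi<\alpha\le1$ and $P\le Q$, the function $\Phi$ has the following properties:

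- (a) Where $y+e\le Q$, it is nonincreasing in $y$ and in $e$.
- (b) Where $y+e\ge Q$, it is nondecreasing in $e$.
- (c) Where $y+e\ge Q$ and $y+\xi\min\{P,e\}\le P$, it is nondecreasing in $y$.
- (d) Where $y+\xi\min\{P,e\}\ge P$, it is nonincreasing in $y$.

*Step 2: Replacing $Y$.* Let $mu-s$ be the secant of $Y$ through $u_1$ and $u_2$, and let $\tilde Y(u)=(mu-s)_+$. Because $u_1\ge\sigma_{\min}$, the slope satisfies $m\ge1$. By convexity, $\tilde Y\ge Y$ on $[u_1,u_2]$ and $\tilde Y\le Y$ elsewhere. In particular, $\tilde Y(\sigma_{\min})=0$, so $s>0$.

The function $\tilde Y$ is nondecreasing and agrees with $Y$ at $u_1$ and $u_2$. Hence $(Y,W)$ and $(\tilde Y,W)$ both lie in region (a) for $u\le u_1$, in region (c) for $u_1\le u\le u_2$, and in region (d) for $u\ge u_2$. In each range, the replacement cannot decrease the integrand. Thus $I(Y,W)\le I(\tilde Y,W)$.

*Step 3: Replacing $W$.* Let $t=mu_1-W(u_1)>0$ and $\tilde W(u)=(mu-t)_+$. Since $W$ is 1-Lipschitz and $m\ge1$, we have $\tilde W\le W$ to the left of $u_1$ and $\tilde W\ge W$ to the right. Properties (a) and (b), respectively, give $I(\tilde Y,W)\le I(\tilde Y,\tilde W)$.

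*Step 4: Rescaling.* The substitution $\omega=mu$ yields

$$I(\tilde Y,\tilde W)=m\int_0^\infty\Phi\big((\omega-s)_+,(\omega-t)_+\big)\frac{d\omega}{\omega^2}.$$

By Prop. 2, the last integral equals $\alpha V(1,\xi)-(1-\xi)v(\{1\})-\xi v(\{1,2\})$ for two subcarriers with noise levels $s$ and $t$. These satisfy $|s-t|=|W(u_1)-Y(u_1)|\le Q$. Prop. 3 shows that the integral is nonpositive. ■

Step 4 relies on the logarithmic rate function, for which scaling the water level changes the measure $du/u^2$ only by a constant factor.

### C. Performance for a Single User

Call two events *opposed* if, almost surely, at most one of them occurs, or if, almost surely, at least one of them occurs. Opposed events with probabilities $a$ and $b$ occur together with probability $(a+b-1)_+$. Their joint law is therefore determined by $a$ and $b$.

**Proposition 5.** *Let $x\in[0,1]^N$ and $0\le p_n\le P$ satisfy $\sum_nx_np_n\le P$. There is a random set $S$ with at most $2N+2$ possible values such that $\Pr(n\in S)=x_n$ for all $n$ and*

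$$\mathbb E\,v(S)\ge\alpha\sum_nx_nr_n(p_n).$$

*For any one prescribed pair $i\ne j$, the events $i\in S$ and $j\in S$ can in addition be made opposed.*

*Proof:* If no pair is prescribed, let $\Pi=[0,1]^N$. Otherwise, intersect this cube with a halfspace $z_i+z_j\le1$ or $z_i+z_j\ge1$ that contains $x$, and call the result $\Pi$. In the latter case, $\Pi$ is the product of a triangle and a cube. In both cases, its vertices are indicator vectors and its edges join adjacent sets.

Write $x$ as a convex combination of at most $N+1$ vertices of $\Pi\cap\{z\mid\sum_nz_np_n\le P\}$. Only one inequality has been added to $\Pi$, so each such vertex lies on an edge of $\Pi$. It therefore has the form $z=(1-\xi)\mathbf 1_{S_0}+\xi\mathbf 1_{S_1}$ with adjacent sets, and it satisfies $\sum_nz_nr_n(p_n)\le V(z)$.

Draw $z$ according to the convex combination. Then choose $S_1$ with probability $\xi$, and $S_0$ otherwise. The marginals are $x_n$, and averaging (4) gives the rate bound. If a pair is prescribed, its two events are opposed because $\mathbf 1_S\in\Pi$. ■

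## IV. Resource Allocation for Multiple Users

### A. Rounding the Clipped Relaxation

**Proposition 6.** *Every instance satisfies $\mathrm{OPT}(\gamma)\ge\alpha(\gamma)U_P$ for all $\gamma\ge1$.*

*Proof:* Take any feasible point of (SRMPI-P) and fix its powers. This leaves a bounded linear program in $x\ge0$ with constraints (IPB) and (MC). Move to a vertex $x$ whose objective value is at least as large.

Form the bipartite graph on users and subcarriers whose edges are the pairs with $x_{k,n}>0$. The corresponding columns of the constraint matrix are linearly independent. The columns of a connected component involve only the rows belonging to its nodes. Each component thus has no more edges than nodes, and so contains at most one cycle (cf. [14]).

We give each node a probability law on subsets of its incident edges, with marginals $x_{k,n}$. A subcarrier selects at most one edge, which is possible by (MC). A user follows Prop. 5. If the user lies on a cycle, its two cycle edges form the prescribed pair. At every node of a cycle, the selections of the two cycle edges are then opposed.

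These laws can be realized simultaneously. A cycle has even length, so its edges can be colored alternately red and blue. Draw $\Theta$ uniformly from $[0,1]$. Select a red edge $(k,n)$ if $\Theta<x_{k,n}$, and a blue edge if $\Theta>1-x_{k,n}$. Consecutive edges are opposed and have the required marginals, so their joint law agrees with the law of their common node.

Each cycle node now draws its remaining edges from its own law, conditioned on its two cycle edges. Proceeding outward along the attached trees, each further node draws its remaining edges conditioned on the edge to its parent. In a component without a cycle, start at any node.

By induction, the edges at every node follow that node's law. The sets $S_k$ selected by the users are therefore disjoint, and

$$\mathbb E\sum_kw_kv_k(S_k)\ge\alpha(\gamma)\sum_{k,n}w_kx_{k,n}r_{k,n}(p_{k,n}).$$

At least one outcome reaches the expected value. ■

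**Corollary 1.** *For rational input, rational $\gamma\ge1$ and $\varepsilon\in(0,1)$, an allocation with budgets $\gamma P_k$ and value at least $(1-\varepsilon)\alpha(\gamma)U_P$ can be computed deterministically in time polynomial in the input size and $1/\varepsilon$.*

*Proof:* Let $\delta=1/\lceil3/\varepsilon\rceil$. In a solution to (SRMPI-P), multiply each $p_{k,n}$ by $1-\delta$ and round it up to a multiple of $\delta P_k/N$. This preserves feasibility and, by concavity, a fraction $1-\delta$ of the objective. The linear program with one allocation variable per user, subcarrier and grid level in $[0,P_k]$ thus has value at least $(1-\delta)U_P$. Solve it and average the levels of each pair $(k,n)$. By concavity, this gives a feasible point of (SRMPI-P) of no smaller value.

The vertex in Prop. 6 and the decompositions in Prop. 5 can be found by linear programming. Each node then has a list of polynomially many edge subsets. We choose one entry per node, consistently across edges, so as to maximize $\sum_kw_kv_k(S_k)$. On a tree, this is done by dynamic programming. A cycle is opened by trying both states of one of its edges. The result is at least the expectation in Prop. 6. Evaluating the logarithms to polynomially many bits keeps the total relative error below $\varepsilon$. ■

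### B. Worst-Case Instances

**Proposition 7.** *For every $\gamma\ge1$,*

$$\inf\frac{\mathrm{OPT}(\gamma)}{U_P}=\inf\frac{\mathrm{OPT}(\gamma)}{U_H}=\alpha(\gamma),$$

*where the infima range over all instances of all sizes. They are unchanged if all users are required to have equal weights and equal budgets.*

*Proof:* By Prop. 6 and $U_H\le U_P$, it remains to bound $\mathrm{OPT}(\gamma)/U_H$ from above on suitable instances. Take $(p,t,\xi)$ in (2) with $\xi=J/K$ rational. Each of $K$ users has weight 1, budget $p$, and a private subcarrier with noise level $s=1-\gamma p$, on which all other users have zero gain. In addition, there are $J$ common subcarriers with noise level $t$ for all users.

Assign the common subcarriers to $J$ distinct users uniformly at random. These users spend their whole budget on the common subcarrier and keep their private one at zero power. All other users spend their whole budget on their private subcarrier. Every outcome is feasible for (SRMPI).

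The mean of $(x,q)$ has entries $(1/K,\,p/K)$ on each common subcarrier and $(1,\,(1-\xi)p)$ on a user's private subcarrier. Evaluating (1) at this point gives

$$U_H\ge K\Big[\ln\Big(1+\frac{(1-\xi)p}{s}\Big)+\xi\ln\Big(1+\frac pt\Big)\Big]=KB_\gamma(p,t,\xi).$$

Now consider a user with budget $\gamma p$ and $j$ common subcarriers. By the inequality of arithmetic and geometric means, its rate is at most

$$\varphi(j)=(1+j)\ln\frac{1+jt}{1+j}-j\ln t-\ln s.$$

The first term is the perspective of the logarithm along a line, so $\varphi$ is concave. Since $\varphi(0)=-\ln s$ and $\varphi(1)-\varphi(0)=\Delta(t)$, we have $\varphi(j)\le-\ln s+j\Delta(t)$ for all integers $j\ge0$. Summing over the users gives $\mathrm{OPT}(\gamma)\le KA_\gamma(p,t,\xi)$. By continuity, restricting (3) to rational $\xi$ does not change the infimum. ■

Since the weights in Prop. 6 are arbitrary, its guarantee also holds for each user separately, on average over time.

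**Corollary 2.** *Let $R=(R_1,\dots,R_K)$ be the user rates at a feasible point of (SRMPI-P). There are at most $K+1$ allocations without sharing, each obeying the budgets $\gamma P_k$, such that a convex combination of their rate vectors is at least $\alpha(\gamma)R$ in every component.*

*Proof:* The convex hull of the achievable rate vectors is compact. If none of its points dominated $\alpha(\gamma)R$, a nonnegative weight vector would strictly separate it from $\alpha(\gamma)R+\mathbb R_+^K$, contradicting Prop. 6. Carathéodory's theorem bounds the number of allocations. ■

### C. Performance with the Original Budgets

**Proposition 8.** *It holds that $0.9549<\alpha^*<0.9550$.*

*Proof:* At $(p,t,\xi)=(0.51,\,0.15,\,3/7)$, we have $A_1<1.05208$ and $B_1>1.10169$, which gives the upper bound.

For the lower bound, let $\kappa=0.04722$ and $\beta=1+\kappa$. Since $1/\beta>0.9549$, it suffices to prove $B_1\le\beta A_1$. With $L=-\ln(1-p)$,

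$$B_1-\beta A_1=\ln(1-\xi p)+\xi\big[\ln(1+p/t)-\beta\Delta(t)\big]-\kappa L.$$

For every $\mu>0$, the inequality $\ln y\le y-1$ at $y=\mu(1-\xi p)$ gives $\ln(1-\xi p)+\mu\xi p\le\mu-1-\ln\mu$. It is therefore enough to find, for each $p\in(0,1)$, a number $\mu>0$ such that

$$\ln(1+p/t)-\beta\Delta(t)\le\mu p\quad\text{for all }t\in(0,1],\tag{5}$$

$$\mu-1-\ln\mu\le\kappa L.\tag{6}$$

*Step 1: The range $p\le1/4$.* Take $\mu=1+0.61p$. Since $\Delta\ge0$ and $4(t+p)(1-p)\le(1+t)^2$, the left side of (5) is at most $L$. The quotient $(L-p)/p^2$ is increasing and is less than $0.61$ at $p=1/4$. This proves (5). Furthermore, $\mu-1-\ln\mu\le(0.61p)^2/2\le0.0466p\le\kappa L$, which is (6).

For $p\ge1/4$, we take $\mu=1.058+0.44p$.

*Step 2: Inequality (6) for $p\ge1/4$.* Let $\Gamma(p)=\kappa L-\mu+1+\ln\mu$. Then

$$\Gamma'(p)=\frac{T(p)}{(1-p)\mu},\qquad T(p)=0.1936p^2-0.1473032p+0.02443876.$$

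The convex quadratic $T$ is negative at $0.25$ and at $0.51$, and $0<T(0.52)<2\cdot10^{-4}$. The minimum of $\Gamma$ on $[1/4,1)$ is thus attained in $(0.51,0.52)$, where $\Gamma'<4\cdot10^{-4}$. As $\Gamma(0.52)>1.6\cdot10^{-5}$, this minimum exceeds $1.2\cdot10^{-5}$.

*Step 3: Inequality (5) for $p\ge1/4$.* The left side minus the right side is

$$F(p,t)=\ln(p+t)+\kappa\ln t-2\beta\ln\frac{1+t}2-1.058p-0.44p^2.$$

We show that $F\le0$ for all $p>0$ and $t\in(0,1]$. Let $d(t)=(2+\kappa)t-\kappa$, and let $t_0=\kappa/(2+\kappa)$ be its zero.

The derivative $\partial F/\partial t$ has the sign of $\beta t(1-t)-p\,d(t)$. This concave quadratic is positive on $[0,t_0]$ and negative at $1$. Hence $F(p,\cdot)$ has a unique maximizer $\tau\in(t_0,1)$, characterized by

$$p=\frac{\beta\tau(1-\tau)}{d(\tau)},\qquad\text{or equivalently}\qquad p+\tau=\frac{\tau(1+\tau)}{d(\tau)}.\tag{7}$$

As $p$ increases from $0$ to $\infty$, $\tau$ decreases from $1$ to $t_0$. The function $f(p)=F(p,\tau(p))$ tends to $0$ as $p\to0$, and $f'(p)=1/(p+\tau)-1.058-0.88p$. By (7), $f'(p)$ has the sign of $H(\tau)$, where

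$$H(t)=d(t)^2-1.058\,d(t)\,t(1+t)-0.88\,\beta\,t^2(1-t^2).$$

This quartic takes the following values:

| $t$ | $0$ | $t_0$ | $0.152$ | $0.153$ | $1$ | $t\to\infty$ |
|---|---|---|---|---|---|---|
| $H(t)$ | $\kappa^2$ | negative | $\approx-2.7\cdot10^{-5}$ | $\approx4.4\cdot10^{-5}$ | $-0.232$ | $+\infty$ |

The four sign changes account for all its roots. Consequently, $f$ first decreases, then increases, and then decreases. Its only local maximum has $\tau\in(0.152,0.153)$, and (7) places the corresponding $p$ in $(0.510,0.512)$.

On the rectangle $[0.510,0.512]\times[0.152,0.153]$, the function $F$ is concave, because $\kappa/t^2>2>2\beta/(1+t)^2$. At $(0.511,0.152)$, its value is below $-7\cdot10^{-5}$ and both partial derivatives lie in $(0,10^{-3})$. The tangent plane at this point gives $F<-7\cdot10^{-5}+2\cdot10^{-6}<0$ on the rectangle. Thus $f\le0$, which proves (5). ■

The point used for the upper bound describes seven users and ten subcarriers. After scaling, the budgets are 51, the private noise level is 49, and the common noise level is 15. The same numbers with two users and one common subcarrier give $A_1<1.10853$ and $B_1>1.15978$. Users and subcarriers with zero gains can be added freely. Hence, for *every* fixed $K\ge2$ and $N\ge3$, the infimum of $\mathrm{OPT}(1)/U_P$ lies between $0.9549$ and $0.9559$.

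### D. Performance with Increased Budgets

At high signal-to-noise ratios, a small relative loss in rate can correspond to a large loss in power. The next result rules this out for the clipped relaxation.

**Proposition 9.** *The inequality $\mathrm{OPT}(\gamma)\ge U_P$ holds for all instances if and only if*

$$\gamma\ge\gamma^*:=1+\max_{0<\xi\le1}\ \xi\Big(\frac{4}{(1+\xi)^{1+1/\xi}}-1\Big).$$

*The same is true with $U_H$ in place of $U_P$. Furthermore, $1.0936<\gamma^*<1.0937$.*

*Proof:* Let $\psi(\xi)$ denote the function being maximized. Its derivative is

$$\psi'(\xi)=4(1+\xi)^{-1-1/\xi}\cdot\frac{\ln(1+\xi)}{\xi}-1.$$

Both factors in the product are positive and decreasing, so $\psi$ is concave. We have $\psi'(0.44)>0$, $-0.003<\psi'(0.45)<0$, and $0.09363<\psi(0.45)<0.09364$. This gives the numerical bounds.

By Prop. 7, it remains to determine when $B_\gamma\le A_\gamma$ holds throughout (2). The difference is

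$$B_\gamma-A_\gamma=\ln\big(1-(\gamma-1+\xi)p\big)+\xi\ln\frac{4(t+p)}{(1+t)^2}.$$

It is nonpositive for $\xi=0$, so let $\xi>0$. The supremum of $4(t+p)/(1+t)^2$ over $t\in(0,1]$ is $1/(1-p)$ for $p\le1/2$ and $4p$ for $p\ge1/2$. The condition thus reads

$$\gamma-1+\xi\ \ge\ G_\xi(p):=\begin{cases}\big(1-(1-p)^\xi\big)/p,&p\le1/2,\\[2pt]\big(1-(4p)^{-\xi}\big)/p,&p\ge1/2.\end{cases}$$

The first branch is nondecreasing, because its numerator is convex and vanishes at $0$. The second has derivative $\big((1+\xi)(4p)^{-\xi}-1\big)/p^2$. The maximum of $G_\xi$ is therefore attained at

$$p_\xi=\tfrac14(1+\xi)^{1/\xi}\in[1/2,\ e/4),$$

and it equals $\psi(\xi)+\xi$. Hence $\gamma\ge\gamma^*$ is sufficient. If $\gamma<\gamma^*$, then $p_\xi<e/4<1/\gamma$, so $p_\xi$ is allowed in (2). The condition then fails at the maximizer of $\psi$. ■

## V. Conclusion

For Shannon rates with individual power budgets, the usual dual bound can exceed the optimum by a factor approaching the number of users. Clipping the power levels removes this dependence. A suitable rounding followed by waterfilling then achieves more than 95.49% of the bound with the given budgets, and all of it with 0.39 dB of additional power.

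The constants $\alpha^*$ and $\gamma^*$, and the curve (3) between them, remain the exact worst case for the full convex hull of the allocation and power variables. Any relaxation with a better guarantee must therefore tighten the objective (1) or use additional variables. These limits concern relaxations only, and we leave open whether some other polynomial-time algorithm has an approximation ratio above $\alpha^*$.
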